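\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\SE}{SE}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\Avg}{Avg}
\DeclareMathOperator{\polar}{polar}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\dsw}{\overline{\mathsf{w}}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{Exact Rank Thresholds for Deterministic Straggler-Tolerant Pose Graph Optimization}
\author{Claude}
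\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when $n$ robots can solve pose graph optimization (PGO) in dimension $d\in\{2,3\}$ without waiting for $t\ge1$ stragglers. The robots run a deterministic algorithm over all-to-all links with unbounded delays. Their outputs lie in the rank-$r$ relaxation of PGO, and must attain the maximum likelihood cost, to any prescribed accuracy, after the data of at most $t$ robots are down-weighted. This is possible on every compact class of instances if and only if $n>2t$ and $r\ge d(t+1)$. If all the down-weighted problems have unique solutions up to rigid motions, as holds at sufficiently low noise, the exact threshold falls to $d+t$. It is one less when $d=2$ and $t$ is odd, and when $d=3$ and $t+3$ is a power of two. The lower bounds are topological and apply to all deterministic algorithms. The matching algorithm shares measurements and calls a centralized global solver. Thus the rank hierarchy, which was introduced to escape local minima, also determines how many stragglers a team can tolerate.
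\end{abstract}

\section{Introduction}
In multi-robot simultaneous localization and mapping (SLAM), \emph{pose graph optimization} (PGO) places the trajectories of all robots in one reference frame. Links between robots are unreliable, and a robot may stay silent for a long time. A solver that needs to hear from every member of the team runs at the pace of the slowest.

Tian, Koppel, Bedi and How~\cite{asapp} addressed this difficulty with ASAPP, an asynchronous gradient method that is intended to reduce waiting for stragglers. ASAPP applies both to PGO and to its \emph{rank-restricted relaxations}~\cite{sesync,cartan}, in which each $d\times d$ rotation is replaced by an $r\times d$ matrix with orthonormal columns. Its guarantee, however, assumes a bound on all delays, and its rate deteriorates as that bound grows. The robots never idle, but the time after which their estimates can be trusted still depends on the slowest of them.

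In this work, we ask whether any algorithm can remove this dependence. A robot should be able to commit to its trajectory while $t$ unknown teammates are silent. Late robots should be able to join the same frame, and the joint result should be globally optimal for the data that were used. The answer ties together the two subjects of~\cite{asapp}, asynchrony and rank relaxation: the task is solvable exactly when a majority responds and the rank is large enough.

\vspace{0.1cm}
{\bf\noindent Contributions}
We consider deterministic algorithms, all-to-all links with unbounded delays, and $1\le t<n$. We prove the following.
\begin{itemize}
\item PGO can be solved despite $t$ stragglers on every compact class of instances if and only if $n>2t$ and $r\ge d(t+1)$ (Theorem~\ref{thm:general}). In particular, no such algorithm with outputs in $\SE(d)$ tolerates even one straggler.
\item On \emph{unambiguous} instances, which include those with sufficiently low noise, the exact threshold is $d+t$, or $d+t-1$ for explicit exceptional values of $t$ (Theorem~\ref{thm:low}). The lower bound holds for noiseless data. It uses connected pose graphs in which individual trajectories have gaps.
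\item If the data are noiseless and every trajectory is an unbroken odometry chain, the required rank still grows linearly with $t$ (Theorem~\ref{thm:chain}).
\end{itemize}
These are results on solvability. Our algorithm exchanges measurements and uses a centralized global solver as a subroutine. The lower bounds put no limit on computation or message size, so they also cover lightweight iterative methods.

\subsection*{Preliminaries on Topology}
The Stiefel manifold is $\St(d,r)\triangleq\{Y\in\R^{r\times d}:Y^\top Y=I_d\}$. Norms are Frobenius norms unless marked otherwise. For $A$ of full column rank, $\polar(A)\triangleq A(A^\top A)^{-1/2}$.

A nonempty space is \emph{$k$-connected} if every map into it from a sphere of dimension at most $k$ extends to the ball. Every nonempty space is $(-1)$-connected. A finite partially ordered set (poset) $P$ defines a simplicial complex $|P|$ whose simplices are the chains of $P$. We refer to~\cite{bjorner95} for posets and to~\cite{ms} for vector bundles. The facts that we need are listed at the start of the appendix.

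\section{Related Work}

\subsection{Distributed PGO and Rank Relaxation}
Rank relaxations entered PGO through SE-Sync~\cite{sesync} and Cartan-Sync~\cite{cartan}. Tian et al.~\cite{dc2} use them in a synchronous distributed solver with optimality certificates. Asynchronous methods after ASAPP build on consensus ADMM~\cite{mesa}, overlapping domain decomposition~\cite{robo}, and inertial dynamics~\cite{cord}. Pooley and Hale~\cite{pooley} analyze trajectory estimation under partial asynchrony. To our knowledge, none of these works proves a guarantee that is independent of the slowest robots, or a lower bound on the rank that such a guarantee requires.

Topology is known to affect the optimization landscape. Markdahl~\cite{markdahl} shows that non-contractible loops obstruct almost global synchronization by gradient flow. McRae and Boumal~\cite{mcrae} prove that noiseless orthogonal synchronization on connected graphs has no spurious local minima when $r\ge d+2$. Our obstruction persists when local minima play no role, since we allow each robot to solve any problem globally.

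\subsection{Fault-Tolerant Agreement and Optimization}
Deterministic asynchronous consensus is impossible with one crash~\cite{flp}, while approximate agreement on real numbers is possible~\cite{dolev}. The boundary between such tasks is topological~\cite{hs,hkr}. Our communication primitive is the stable-vector technique of~\cite{abdpr}, and our averaging is iterated barycentric agreement~\cite{hkr}. Lemma~\ref{lem:interp} adapts the pseudosphere method of~\cite{hrt}. Optimality up to down-weighting follows Su and Vaidya~\cite{su}, who treat scalar convex costs. Tseng and Vaidya~\cite{tseng} prove an impossibility result for combining near-optimality and approximate agreement with general costs.

The closest results are those of Rybicki and Verbitsky~\cite{rv} and, in the wait-free case, Albert and Rajsbaum~\cite{ar}. They show that approximate agreement on a simplicial complex tolerates $t$ crashes exactly when the complex is $(t-1)$-connected. For $\St(d,r)$ this condition reads $r\ge d+t$. In their task, the inputs are points of the space and constrain the outputs directly. PGO inputs are relative measurements, which single out no frame and may conflict. Their criterion therefore does not decide our problem, and both of our thresholds differ from it.

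Equivariant maps have been used for renaming~\cite{chr}, where the group permutes processes. Here the group rotates the reference frame, which leads to Milnor's join construction~\cite{milnor} and to Stiefel--Whitney classes. The vanishing of the dual classes of oriented $3$-plane bundles in degrees $2^j-3$ is known; see Korba\v{s}~\cite{korbas}.

\section{Problem Formulation}
There are $n$ robots, and robot $i$ owns a set $V_i$ of poses. Poses are ordered by robot index and time. The pose graph $G=(V,E)$ has vertex set $V=\bigcup_iV_i$. An edge $e=(u,v)$, $u\ne v$, carries a measurement $(\widetilde R_e,\widetilde p_e)\in\SE(d)$ and precisions $\kappa_e,\tau_e>0$. Repeated measurements are allowed. For $x=(Y_u,p_u)_{u\in V}$, let
\begin{equation}
f_e(x)\triangleq\kappa_e\|Y_v-Y_u\widetilde R_e\|^2+\tau_e\|p_v-p_u-Y_u\widetilde p_e\|^2 .
\end{equation}

\begin{problem}[PGO and its relaxations~\cite{sesync,cartan}]
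The maximum likelihood estimate (MLE) minimizes $f\triangleq\sum_ef_e$ over $\SE(d)^V$. The \emph{rank-$r$ relaxation}, $r\ge d$, minimizes $f$ over $(\St(d,r)\times\R^r)^V$.
\end{problem}

The input of robot $i$ consists of $V_i$ and all edges with an endpoint in $V_i$. As in~\cite{asapp}, an inter-robot loop closure is thus known to both of its robots.

Robots run deterministic programs, and any two can exchange messages. In one step, a robot receives some of its pending messages, computes, and sends messages. It may irrevocably output its own poses. There is no bound on delays or relative speeds. A robot is \emph{live} if it takes infinitely many steps. An execution is \emph{fair} if at least $n-t$ robots are live and every message between live robots is delivered.

A team that does not wait cannot use all of its data. Call $w\in[0,1]^n$ \emph{admissible} if at least $n-t$ of its entries equal one. If the endpoints of $e$ belong to robots $i$ and $j$, possibly equal, put $\theta_e(w)\triangleq(w_i+w_j)/2$. Define
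\begin{equation}
f_w\triangleq\sum_{e\in E}\theta_e(w)f_e,\qquad f_w^\star\triangleq\min_{x\in\SE(d)^V}f_w(x).
\end{equation}
We call $x$ \emph{$\varepsilon$-optimal} if $f_w(x)\le f_w^\star+\varepsilon$ for some admissible $w$.

\begin{problem}[Straggler-tolerant PGO at rank $r$]\label{prob:main}
Each robot $i$ outputs a point of $(\St(d,r)\times\R^r)^{V_i}$, subject to two requirements.

\noindent\emph{Termination:} in every fair execution, every live robot outputs.

\noindent\emph{Optimality:} whenever all robots have output, the joint output is $\varepsilon$-optimal.
\end{problem}

Every finite execution can be continued with all robots live. Optimality therefore also constrains the robots that output early.

A class $\Ical$ of instances is \emph{solvable at rank $r$} if, for every $\varepsilon>0$, some algorithm meets both requirements on all instances in $\Ical$. Padding with zero rows shows that it is then solvable at all higher ranks. A class is \emph{compact} if it has finitely many graphs and, for each, a compact set of measurements and positive precisions. Finite classes are compact.

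\begin{definition}[Unambiguous instance]
Let $G_w$ be the graph on $V$ formed by the edges with $\theta_e(w)>0$. An instance is \emph{unambiguous} if, for every admissible $w$, the minimizer of $f_w$ over $\SE(d)^V$ is unique up to one rigid motion for each connected component of $G_w$.
\end{definition}

\begin{lemma}[Low noise]\label{lem:noise}
For every noiseless instance there is $\nu_0>0$ such that each instance obtained by perturbing its measurements by at most $\nu_0$ is unambiguous.
\end{lemma}

Call an integer $k\ge0$ \emph{exceptional} if $d=2$ and $k$ is odd, or if $d=3$ and $k+3$ is a power of two. Exceptional integers are odd. Our second threshold is
\begin{equation}
\rho(d,k)\triangleq\begin{cases}d+k-1,&k\text{ exceptional},\\ d+k,&\text{otherwise}.\end{cases}
\end{equation}

\section{Proposed Algorithm}\label{sec:alg}
Assume $n>2t$. The robots cannot agree on whose data to use, but they can narrow the choice to $t+1$ nearly equal weight vectors. They solve each weighted problem and place the solutions in orthogonal subspaces. We describe the algorithm for one robot.

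\subsection{Communication Thread}
Communication consists of numbered \emph{exchanges}. A robot enters an exchange with an item that contains its index, its current value, and everything it has learned so far. Its \emph{cache} for this exchange initially holds only that item. Messages for later exchanges are buffered.

\vspace{0.1cm}
\noindent$\bullet$ \textbf{Send}: Initially, and after every change, send the cache to all robots, including oneself.

\vspace{0.1cm}
\noindent$\bullet$ \textbf{Receive}: Add all received items to the cache.

\vspace{0.1cm}
\noindent$\bullet$ \textbf{Return}: Once the same set of at least $n-t$ items has arrived from $n-t$ robots, pass it to the optimization thread. Sending and receiving continue afterwards.

\subsection{Optimization Thread}
The subroutine $\Avg_m$ takes a vector and repeats the following $m\ge1$ times: enter an exchange, and replace the vector by the mean of the \emph{distinct} vectors returned. It yields the final vector and a \emph{color}, which is the number of distinct vectors in the last exchange minus one. By Lemma~\ref{lem:avg} below, colors lie in $\{0,\dots,t\}$ and determine the final vector. Let $\mathbf e_0,\dots,\mathbf e_t$ be the standard basis of $\R^{t+1}$.

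\vspace{0.1cm}
\noindent$\bullet$ \textbf{Weigh}: Exchange inputs. Apply $\Avg_m$ to the indicator vector of the returned set of robots, obtaining a color $c$ and weights $w^c$.

Let $x^c=(R^c_u,p^c_u)_u$ minimize $f_{w^c}$ over $\SE(d)^V$. It is selected by a fixed rule that depends only on the positively weighted edges, and that puts the first pose of each component of $G_{w^c}$ at the identity. Any robot that learns $w^c$ also learns the inputs needed to evaluate $x^c$ at any pose.

\vspace{0.1cm}
\noindent$\bullet$ \textbf{Stack}: Apply $\Avg_m$ to $\mathbf e_c$, obtaining a second color $b$ and a probability vector $\lambda^b$. Form
\begin{equation}\label{eq:stack}
\widehat Y^b_u\triangleq\begin{bmatrix}\sqrt{\lambda^b_0}\,R^0_u\\ \vdots\\ \sqrt{\lambda^b_t}\,R^t_u\end{bmatrix},\qquad
\widehat p^{\,b}_u\triangleq\begin{bmatrix}\sqrt{\lambda^b_0}\,p^0_u\\ \vdots\\ \sqrt{\lambda^b_t}\,p^t_u\end{bmatrix},
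\end{equation}
where blocks with coefficient zero are zero. Then $\widehat Y^b_u\in\St(d,N)$ with $N\triangleq d(t+1)$. On general instances, the robot outputs~\eqref{eq:stack} for its own poses.

\vspace{0.1cm}
On unambiguous instances, one more operation lowers the rank. Let $\Gr$ be the manifold of oriented $d$-planes in $\R^N$, and write $[Y]$ for the oriented column span of $Y$. Fix a triangulation of $\Gr$ so fine that the orthogonal projectors onto any two planes in one simplex differ by at most $1/2$ in operator norm. Let $\Gr^{(t)}$ be its $t$-skeleton.

\begin{lemma}[Embedding]\label{lem:embed}
There is a continuous map $J:\Gr^{(t)}\to\R^{\rho(d,t)\times N}$ with $\ker J(\Pi)=\Pi^\perp$ for all $\Pi$.
\end{lemma}

Fix a threshold $\theta_0>0$. An edge is \emph{$b$-heavy} if $\theta_e(w^c)\ge\theta_0$ for the least $c$ with $\lambda^b_c>0$. For a pose $u$, let $v$ be the first pose in its component in the graph of $b$-heavy edges. Let $g^b_u$ be the vertex of the triangulation at which $[\widehat Y^b_v]$ has its largest barycentric coordinate, with a fixed rule for ties.

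\vspace{0.1cm}
\noindent$\bullet$ \textbf{Compress}: Apply $\Avg_m$ to $\mathbf e_b$, obtaining a probability vector $\mu$. For each own pose $u$, form $\Pi_u\triangleq\sum_{b'}\mu_{b'}g^{b'}_u\in\Gr^{(t)}$ in barycentric coordinates, and output
\begin{equation}\label{eq:compress}
Y_u\triangleq\polar\big(J(\Pi_u)\widehat Y^b_u\big),\qquad p_u\triangleq Y_u(\widehat Y^b_u)^\top\widehat p^{\,b}_u .
\end{equation}
If these expressions are undefined, output any fixed point. This does not happen for large $m$.

\subsection{Implementation Details}
Each robot solves at most $t+1$ centralized PGO problems. When their semidefinite relaxations are exact, SE-Sync~\cite{sesync} can be used for this purpose. The map $J$ depends only on $d$ and $t$. Unlike ASAPP, the algorithm discloses private measurements to teammates.

\section{Solvability Analysis}

\subsection{Global View of the Algorithm}
We first record what holds across the team under every pattern of delays. All proofs are in the appendix. Put $\delta_m\triangleq(t/(t+1))^m$.

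\begin{lemma}[Exchange and averaging]\label{lem:avg}
Let $n>2t$.

(a) The sets returned by an exchange are nested. In a fair execution in which all live robots enter it, they all return.

(b) Suppose that messages among some $n-t$ robots are processed within time $\Delta$. These robots return at most $(t+2)\Delta$ after the last of them enters.

(c) Suppose that $\Avg_m$ is applied to at most $t+1$ distinct vectors with entries in $[0,1]$. The results lie in their convex hull and differ by at most $\delta_m$ in each entry. Colors lie in $\{0,\dots,t\}$, and equal colors imply equal results.
\end{lemma}

The sets returned by the first exchange are nested and have between $n-t$ and $n$ elements. Hence there are at most $t+1$ of them, and every $w^c$ is admissible.

\subsection{Sufficient Conditions for Solvability}
Stacking averages the costs of the stacked solutions, however far apart they are.

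\begin{lemma}[Stacking]\label{lem:stack}
Let $n>2t$. For each compact class there is a constant $C$ such that the output~\eqref{eq:stack} is $C\sqrt{\delta_m}$-optimal for all $m$.
\end{lemma}

On an unambiguous instance, the solutions $x^c$ nearly coincide up to rigid motions. The rotations in each component of heavy edges then span nearly the same $d$-plane, and $J$ moves this plane to a smaller space.

\begin{lemma}[Compression]\label{lem:compress}
Let $n>2t$. For each compact class of unambiguous instances and each $\varepsilon>0$, there are $\theta_0$ and $m$ such that the output~\eqref{eq:compress} is $\varepsilon$-optimal.
\end{lemma}

\subsection{Necessary Conditions for Solvability}
A \emph{view} of a class lists the inputs of at least $n-t$ robots in one of its instances. Views form a poset $\Vcal$ under inclusion. An algorithm need not depend continuously on its inputs. Nevertheless, termination alone produces a continuous family of outputs over $|\Vcal|$.

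\begin{lemma}[Interpolation]\label{lem:interp}
Let $t<n$, and let an algorithm satisfy termination on a finite class with fixed pose sets. There are continuous maps $\alpha_i\ge0$ and $z_i$ on $|\Vcal|$, with $\sum_i\alpha_i=1$, that have the following property. For each point $\xi$ of a chain with largest element $v$, there is a finite execution in which only robots of $v$ take steps, with the inputs listed in $v$. If $\alpha_i(\xi)>0$, robot $i$ outputs $z_i(\xi)/\alpha_i(\xi)$ in this execution. Otherwise $z_i(\xi)=0$.
\end{lemma}

For general instances, we build measurements whose optimal lifted solutions are stacks of $t+1$ different trajectories. Below rank $d(t+1)$, one of the coefficients must vanish. Lemma~\ref{lem:interp} then maps a simplex to its boundary while preserving faces, which is impossible.

For noiseless instances, we use the fact that rotating the ground truth changes no input. Let $H\subset\SO(d)$ be the group of diagonal sign matrices with determinant one.

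\begin{lemma}[Equivariant frames]\label{lem:equiv}
Let $H$ act freely and simplicially on a finite $(s-1)$-connected complex $K$. Suppose that $\Phi:K\to\R^{r\times d}$ is continuous, has full column rank everywhere, and satisfies $\Phi(h\xi)=\Phi(\xi)h^\top$ for $h\in H$. Then $r\ge\rho(d,s)$.
\end{lemma}

\subsection{Exact Thresholds}
In the following theorems, $d\in\{2,3\}$, $1\le t<n$, and $r\ge d$. Solvability refers to deterministic algorithms for Problem~\ref{prob:main}.

\begin{theorem}[General instances]\label{thm:general}
Every compact class is solvable at rank $r$ if and only if
\begin{equation}
n>2t\quad\text{and}\quad r\ge d(t+1).
\end{equation}
In this case $O(t\log(2+C/\varepsilon))$ exchanges suffice, where $C$ depends on the class. If $r<d(t+1)$, there is a finite unsolvable class in which every robot's own subgraph is connected, every instance has a unique MLE up to a rigid motion, and all its relaxations have the same optimal value as the MLE.
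\end{theorem}

\begin{theorem}[Unambiguous instances]\label{thm:low}
Every compact class of unambiguous instances is solvable at rank $r$ if and only if
\begin{equation}
n>2t\quad\text{and}\quad r\ge\rho(d,t).
\end{equation}
Otherwise, some finite class of noiseless instances is unsolvable. Its pose graphs are connected, though the subgraphs of individual robots need not be.
\end{theorem}

\begin{theorem}[Unbroken trajectories]\label{thm:chain}
Let $n>2t$. Consider the pose graph in which each robot has an odometry chain of $n-1$ poses, one for its single loop closure with each teammate. Some finite class of noiseless instances on this graph is unsolvable at every rank $r<\rho(d,\lfloor t/2\rfloor)$.
\end{theorem}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll|cccccc}
\hline\hline
\multicolumn{2}{l|}{Stragglers $t$}&1&2&3&4&5&6\\ \hline
2D&general&4&6&8&10&12&14\\
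&unambiguous&2&4&4&6&6&8\\ \hline
3D&general&6&9&12&15&18&21\\
&unambiguous&3&5&6&7&7&9\\ \hline\hline
\end{tabular}
\vspace{0.1cm}
\caption{Least rank that tolerates $t<n/2$ stragglers.}
\label{tab:ranks}
\end{table}

\begin{remark}
Table~\ref{tab:ranks} lists the first thresholds. They do not depend on the number of poses or, once $n>2t$, on the number of robots.

\vspace{0.15cm}
\noindent\underline{\textit{Dependence on delay}}:
By Lemma~\ref{lem:avg}(b), any $n-t$ robots that start together and have mutual delays at most $\Delta$ finish at rank $d(t+1)$ in time $O(t^2\Delta\log(2+C/\varepsilon))$, apart from local computation. The delays of the other robots do not enter, and $\Delta$ need not be known.

\vspace{0.15cm}
\noindent\underline{\textit{Consequence for iterative solvers}}:
Consider a deterministic method in which a robot advances to the next round after hearing from $n-t$ robots. Stopping it after a fixed number of rounds satisfies termination. Below the threshold, its worst-case error on our classes is therefore at least a positive constant, whatever the stepsize, initialization, or number of rounds. For example, the experiments in~\cite{asapp} use $r=5$. In 3D, the best deterministic algorithm at this rank tolerates exactly two stragglers on unambiguous instances (for $n\ge5$), and none in general.

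\vspace{0.15cm}
\noindent\underline{\textit{Scope of the model}}:
As with~\cite{flp}, determinism and the absence of timing assumptions are essential. With randomization and almost sure termination~\cite{benor}, or with eventual timing bounds~\cite{dls}, a majority can reach consensus on $w$ and then work at rank $d$.
\end{remark}

\section{Conclusion}
We determined the rank at which a deterministic asynchronous team can solve PGO without waiting for a minority of $t$ stragglers. In general, each straggler costs exactly $d$ additional dimensions. On unambiguous instances it costs one, with a saving of one dimension at the exceptional values of $t$.

Three questions remain open. For unambiguous instances with unbroken trajectories, we only locate the threshold between $\rho(d,\lfloor t/2\rfloor)$ and $\rho(d,t)$. Our proof of Lemma~\ref{lem:compress} uses compactness and gives no explicit number of exchanges. Finally, we do not know whether a method that transmits only public poses can attain the thresholds.

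\clearpage
\onecolumn
\appendix

\subsection{Facts from Topology}

\begin{itemize}
\item[(F1)] \emph{Carrier lemma}~\cite[Sec.~10]{bjorner95}. Assign to each simplex $\sigma$ of a finite complex a $(\dim\sigma-1)$-connected subcomplex $C(\sigma)$ of another complex, monotonically under inclusion. Then some continuous map sends each $\sigma$ into $C(\sigma)$.

\item[(F2)] Let $X_1,\dots,X_k$ be nonempty finite sets and $0\le s<k$. Let $P(X_1,\dots,X_k;s)$ be the poset of partial choices $(x_i\in X_i)_{i\in S}$ with $|S|\ge k-s$. Its complex is $(s-1)$-connected. Indeed, this poset consists of the top $s+1$ ranks of the face poset of the shellable complex $X_1*\dots*X_k$. Barycentric subdivision and rank selection preserve shellability~\cite{bjorner80}, and a pure shellable complex of dimension $s$ is $(s-1)$-connected~\cite[Sec.~11]{bjorner95}.

\item[(F3)] Over a finite complex of dimension at most $t$, every vector bundle of rank $d$ embeds in the trivial bundle of rank $d+t$. A stably trivial bundle of rank greater than $t$ is trivial. Both follow from the $(r-d-1)$-connectivity of $\St(d,r)$~\cite{husemoller}.

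\item[(F4)] Let $t\ge3$ be odd, and consider a bundle of rank $\ell>t$ over a simply connected complex. The obstruction to $\ell-t+1$ independent sections over the $t$-skeleton is a natural class in $H^t(\,\cdot\,;\mathbb Z)$. Its reduction modulo two is the Stiefel--Whitney class $\sw_t$~\cite[Sec.~12]{ms}.

\item[(F5)] $H^*(B\SO(d);\F)=\F[\sw_2,\dots,\sw_d]$~\cite{ms}. The integral cohomology of $B\SO(d)$ in odd degrees is annihilated by two~\cite{brown}, so it injects into the cohomology modulo two.
\end{itemize}

Define the dual classes by $\sum_k\dsw_k=(1+\sw_2+\dots+\sw_d)^{-1}$. We use the following known computation (cf.~\cite{korbas}):
\begin{equation}\label{eq:dual}
\dsw_k=0\ \text{ if $k$ is exceptional;}\qquad\text{otherwise the restriction of $\dsw_k$ to $BH$ is nonzero.}
\end{equation}
For $d=2$, we have $H^*(BH;\F)=\F[x]$, and $\sw_2$ restricts to $x^2$, which gives~\eqref{eq:dual}. For $d=3$, we have $H^*(BH;\F)=\F[x,y]$, and the total class restricts to $(1+x)(1+y)(1+z)$ with $z=x+y$. Restriction is injective, because $x^2+xy+y^2$ and $xyz$ are algebraically independent. The class $\dsw_k$ restricts to the complete symmetric polynomial
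\[
\frac{x^{k+2}}{(x-y)(x-z)}+\frac{y^{k+2}}{(y-x)(y-z)}+\frac{z^{k+2}}{(z-x)(z-y)}=\frac{x^{k+3}+y^{k+3}+(x+y)^{k+3}}{xyz}.
\]
In characteristic two, this vanishes exactly when $k+3$ is a power of two.

\subsection{Proof of Lemma~\ref{lem:noise}}
\begin{proof}
Let the perturbation have size at most $\nu$. Implied constants depend on the noiseless instance but not on $w$. Fix a component of $G_w$ and a spanning tree of maximum total weight $\theta$. Order its edges so that $\theta_{e_1}\ge\dots\ge\theta_{e_k}>0$. Up to a rigid motion, a configuration is described by the relative poses $y_1,\dots,y_k\in\SE(d)$ along these edges. Each $f_e$ depends only on the $y_j$ on the tree path between the endpoints of $e$. For such $j$, maximality of the tree gives $\theta_e\le\theta_{e_j}$.

Let $y$ be a minimizer. We show by induction that each $y_j$ is within $O(\nu)$ of its true value. Reset $y_j,\dots,y_k$ to their true values. Every term that involves one of these variables has weight at most $\theta_{e_j}$. After the reset its cost is $O(\nu^2)$, by the induction hypothesis. The other terms are unchanged. Minimality gives $\theta_{e_j}f_{e_j}(y)\le\theta_{e_j}O(\nu^2)$, which completes the induction.

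Take smooth charts centered at the true values. All minimizers lie in a ball of radius $O(\nu)$. At the ground truth and without noise, each $f_e$ has a positive semidefinite Hessian, and the Hessian of $f_{e_j}$ in $y_j$ is at least $c_0I$ for some $c_0>0$. Within the ball, these Hessians change by $O(\nu)$. Using $\theta_e\le\theta_{e_j}$ along tree paths, the second derivative of $f_w$ in a direction $(\eta_1,\dots,\eta_k)$ is at least
\[
\sum_j\theta_{e_j}\big(c_0-O(\nu)\big)\norm{\eta_j}^2 .
\]
For small $\nu$, the cost is strictly convex on the ball, so the minimizer is unique. There are finitely many trees, so one $\nu_0$ serves for all $w$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:embed}}
\begin{proof}
Let $\gamma$ be the oriented bundle whose fiber over $\Pi$ is $\Pi$. It suffices to embed $\gamma$, over $\Gr^{(t)}$, in the trivial bundle of rank $\rho(d,t)$. We then let $J(\Pi)$ be the orthogonal projection onto $\Pi$ followed by this embedding. If $t$ is not exceptional, apply (F3). If $t=1$, the base is a graph, over which every oriented bundle is trivial.

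Let $t\ge3$ be exceptional. Include $\Gr$ in the manifold of oriented $d$-planes in $\R^L$. For large $L$, this manifold is simply connected and has the cohomology of $B\SO(d)$ in degrees up to $t+1$. The complement $\gamma^\perp$ has Stiefel--Whitney classes $\dsw_k$. By~\eqref{eq:dual}, its obstruction class in (F4) vanishes modulo two. By (F5), it vanishes integrally.

Over $\Gr^{(t)}$, the bundle $\gamma^\perp$ is therefore the sum of a trivial bundle and a bundle $\gamma'$ of rank $t-1$. The bundle $\gamma\oplus\gamma'$ is stably trivial and has rank $d+t-1>t$. It is trivial by (F3).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:avg}}
\begin{proof}
(a) Any two groups of $n-t$ robots intersect. Any two returned sets were therefore sent by a common robot, whose cache only grows. In a fair execution, the caches of the live robots eventually stop changing. Each final cache reaches every live robot, so the final caches are equal. This common set contains the items of all live robots, and it arrives from all of them.

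(b) Once these robots have entered, the union of their caches has at least $n-t$ items, so it grows at most $t$ more times. It is constant on one of the next $t+1$ intervals of length $\Delta$. At the end of that interval, all their caches equal the union. After a further time $\Delta$, they have all returned.

(c) Suppose that at most $t+1$ distinct vectors enter an exchange. The returned sets of distinct vectors are nested and nonempty. Hence there are at most $t+1$ such sets, and two of equal size coincide. For two such sets $W\subsetneq W'$,
\[
\operatorname{mean}W'-\operatorname{mean}W=\Big(1-\frac{|W|}{|W'|}\Big)\big(\operatorname{mean}(W'\setminus W)-\operatorname{mean}W\big).
\]
The diameter in each entry thus shrinks by a factor of at most $t/(t+1)$. The claim follows by induction on the exchanges.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stack}}
\begin{proof}
We first bound the translations. For fixed rotations, the translation cost separates by coordinates. Suppose that the sorted values of one coordinate, within a component of $G_w$, have a gap larger than $\max_e\norm{\widetilde p_e}$. Shrinking the gap to this size strictly reduces the residual of every edge across it and changes no other residual. Hence minimizers exist, and the normalized minimizers $x^c$ satisfy $\norm{p^c_u}\le D$, where $D$ is the maximum of $\sqrt d\,|V|\max_e\norm{\widetilde p_e}$ over the class. The translations in~\eqref{eq:stack} and~\eqref{eq:compress} obey the same bound.

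On configurations with this bound, of any rank, $f$ is at most some constant $M>0$. On the same set, the functions $f_w$ have a common Lipschitz constant. Both constants are uniform over the class.

Fix a color $c_0$ that occurs, and put $w=w^{c_0}$. For every color $c$ that occurs, $|f_w-f_{w^c}|\le\delta_mM$ on these configurations. Therefore
\[
f_w(x^c)\le f_{w^c}(x^c)+\delta_mM\le f_{w^c}(x^{c_0})+\delta_mM\le f_w^\star+2\delta_mM .
\]
Let $\widehat x^{\,b}$ be the configuration given by~\eqref{eq:stack} at all poses. Squared norms add over blocks, so
\[
f_w(\widehat x^{\,b})=\sum_c\lambda^b_cf_w(x^c)\le f_w^\star+2\delta_mM .
\]
Robots may have different second colors $b$ and $b'$, but $|(\lambda^b_c)^{1/2}-(\lambda^{b'}_c)^{1/2}|\le\sqrt{\delta_m}$. The joint output is thus within $O(\sqrt{\delta_m})$ of a single $\widehat x^{\,b}$. The Lipschitz bound completes the proof.
\end{proof}

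\subsection{Proof of Lemma~\ref{lem:compress}}
\begin{proof}
Take $\theta_0=\varepsilon/(4M)$, with $M$ as above. Suppose that, for arbitrarily large $m$, there are an instance and an execution in which~\eqref{eq:compress} is undefined or the output is not $\varepsilon$-optimal. Pass to a subsequence along which all discrete objects are constant: the graph, the colors of each robot, the sets of heavy edges, and the vertices $g^b_u$. We may also assume that the data and all $w^c$, $x^c$, $\lambda^b$ and $\mu$ converge. By Lemma~\ref{lem:avg}(c), the limits $w$, $\lambda$ and $\mu$ are common to all robots. The vector $w$ is admissible, and the limiting instance belongs to the class.

Passing to the limit in $f_{w^c}(x^c)\le f_{w^c}(y)$, for each fixed $y$, shows that the limit of every $x^c$ minimizes $f_w$. Fix a color $c_0$ that occurs, and let $\bar x=(\bar R_u,\bar p_u)_u$ be the limit of $x^{c_0}$. The limiting instance is unambiguous. On each component of $G_w$, the limits of the $x^c$ are therefore rigid motions of $\bar x$. Hence there are $Q\in\St(d,N)$ and $s\in\R^N$, depending only on the component, such that for all $b$,
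\[
\widehat Y^b_u\to Q\bar R_u,\qquad \widehat p^{\,b}_u\to Q\bar p_u+s .
\]

Heavy edges satisfy $\theta_e(w)\ge\theta_0$, so they belong to $G_w$. The plane used to define $g^b_u$ thus converges to the plane $[Q]$ of the component of $u$. Its barycentric coordinate at $g^b_u$ is at least $1/(1+\dim\Gr)$, and by continuity so is that of $[Q]$. All $g^b_u$ are therefore vertices of the smallest simplex that contains $[Q]$. There are at most $t+1$ of them, so $\Pi_u$ is a well-defined point of that simplex and of $\Gr^{(t)}$. Let $\bar\Pi_u$ be its limit.

By the choice of the triangulation, no nonzero vector of $[Q]$ is orthogonal to $\bar\Pi_u$. Hence $J(\bar\Pi_u)Q$ has full column rank. It follows that~\eqref{eq:compress} is defined for large $m$, and that
\[
Y_u\to Q'_u\bar R_u,\qquad p_u\to Q'_u(\bar p_u+Q^\top s),\qquad\text{where } Q'_u\triangleq\polar\big(J(\bar\Pi_u)Q\big).
\]

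An edge $e=(u,v)$ with $\theta_e(w)\ge2\theta_0$ is $b$-heavy for every $b$. Then $g^b_u=g^b_v$ for every $b$, so $Q'_u=Q'_v$. This matrix has orthonormal columns, so the limiting cost of $e$ equals $f_e(\bar x)$. All other edges together contribute at most $2\theta_0M=\varepsilon/2$. Thus $f_{w^{c_0}}$, evaluated at the output, has limit at most $f_w(\bar x)+\varepsilon/2$. Meanwhile $f^\star_{w^{c_0}}=f_{w^{c_0}}(x^{c_0})\to f_w(\bar x)$. The output is therefore $\varepsilon$-optimal for large $m$, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:interp}}
\begin{proof}
\emph{Executions from schedules.} A schedule specifies an instance and, for each round $\ell\ge1$ and robot $i$, a set $S_i^\ell\ni i$ of at least $n-t$ robots. Define \emph{histories} by
\[
\mathsf h_i^0\triangleq(i,\text{input of }i),\qquad \mathsf h_i^{\ell}\triangleq\big(i,(\mathsf h_j^{\ell-1})_{j\in S_i^\ell}\big).
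\]
A history \emph{contains} itself and all histories nested in it. We associate with $\mathsf h_i^\ell$ one step of robot $i$. In this step, it receives every message addressed to it, and not yet received, that was sent in the step of another history contained in $\mathsf h_i^\ell$. By induction, what happens in a step is determined by its history. Any set of histories of one schedule that is closed under containment forms an execution, when ordered by rounds.

\emph{Every history eventually contains an output.} Fix an infinite schedule. Let $\Sigma_i$ be the set of histories contained in some $\mathsf h_i^\ell$. Let $L_i$ be the set of robots with infinitely many histories in $\Sigma_i$. Then $i\in L_i$ and $|L_i|\ge n-t$. Moreover, $j\in L_i$ implies $\Sigma_j\subseteq\Sigma_i$.

Choose $j\in L_i$ with $\Sigma_j$ minimal under inclusion. Every $k\in L_j$ lies in $L_i$, so $\Sigma_k=\Sigma_j$. In the execution $\Sigma_j$, the robots in $L_j$ are thus live and receive every message sent to them. This execution is fair, so it contains an output. Hence so does $\Sigma_i$.

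There are finitely many instances and finitely many choices in each round. By K\"onig's lemma, there is $m$ such that every history $\mathsf h_i^m$, in every schedule, contains an output.

\emph{Continuous maps between rounds.} Let $\Vcal_\ell$ be the poset of tuples $(\mathsf h_i^\ell)_{i\in S}$ that arise from one schedule, with $|S|\ge n-t$. Thus $\Vcal_0=\Vcal$. For such a tuple $v$ and $i\in S$, let $X_i$ be the set of histories $\mathsf h_i^{\ell+1}$ that can be formed from entries of $v$. Robots choose their sets independently, so
\[
C(v)\triangleq P\big((X_i)_{i\in S};\,|S|-(n-t)\big)\subseteq\Vcal_{\ell+1}.
\]
The poset $C(v)$ grows with $v$. A chain with largest element $v$ has dimension at most $|S|-(n-t)$. By (F1) and (F2), some continuous map $|\Vcal_\ell|\to|\Vcal_{\ell+1}|$ sends each such chain into $|C(v)|$. Let $\psi:|\Vcal|\to|\Vcal_m|$ be the composition of these maps. If $\xi$ lies in a chain with largest element $v$, then $\psi(\xi)$ lies in a chain whose histories involve only the robots and inputs of $v$.

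\emph{The maps $\alpha_i$ and $z_i$.} For each element of $\Vcal_m$, select an output contained in one of its histories, say the output $x_j$ of robot $j$. At this vertex, set $\alpha_j=1$ and $z_j=x_j$, and set all other $\alpha_i$ and $z_i$ to zero. Extend linearly over simplices, and compose with $\psi$. All outputs selected along a chain occur in the finite execution formed by the histories contained in its largest element. A robot outputs at most once in that execution, which gives the stated property.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:equiv}}
\begin{proof}
The case $s=0$ is immediate. For $s\ge1$, the classifying map $K/H\to BH$ has the $(s-1)$-connected homotopy fiber $K$. It is therefore injective on cohomology in degrees up to $s$.

Consider the bundle $(K\times\R^d)/H$ over $K/H$, where $h(\xi,y)=(h\xi,hy)$. The map $(\xi,y)\mapsto\Phi(\xi)y$ is invariant, and it embeds this bundle in the trivial bundle of rank $r$. The complement has rank $r-d$, and its Stiefel--Whitney classes are the images of the $\dsw_k$.

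Take $k=s$ if $s$ is not exceptional, and $k=s-1$ otherwise. Then $k$ is not exceptional, so the image of $\dsw_k$ is nonzero by~\eqref{eq:dual}. A bundle has no nonzero Stiefel--Whitney class above its rank. Hence $r\ge d+k=\rho(d,s)$.
\end{proof}

\subsection{A Template for Hard Classes}
Let $\Bcal$ be a finite poset with a strictly increasing \emph{level} function into $\{0,\dots,t\}$, such that every element is at most some element of level $t$. Let $U$ be a finite set. Suppose that each $b\in\Bcal$ specifies weighted rotation measurements on $U$. We assume that, at every rank, their cost is $q_b(Y)+k_b$, where $q_b\ge0$ and the constant $k_b$ does not depend on the rank. Let $\Zcal(b)\subseteq\St(d,r)^U$ be the zero set of $q_b$. We require two properties:
\begin{itemize}
\item[(i)] at every rank, $b\le b'$ implies $\Zcal(b')\subseteq\Zcal(b)$;
\item[(ii)] every $q_b$ vanishes somewhere on $\SO(d)^U$.
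\end{itemize}

In the class $\Ical(\Bcal)$, every robot owns a copy of $U$. Robot $i$ has the private measurements of some $b_i\in\Bcal$, where $b_n$ has level $t$ and $b_i\le b_n$ for all $i$. Any two copies of the same element of $U$ are joined by an identity measurement with $\kappa_e=1$. All edges have $\widetilde p_e=0$ and $\tau_e=1$.

By (i) and (ii), $f_w^\star=\sum_iw_ik_{b_i}$. Writing $Y^i$ for the rotation variables of robot $i$, we obtain
\begin{equation}\label{eq:gap}
f_w(x)-f_w^\star\ \ge\ \sum_iw_i\Big(q_{b_i}(Y^i)+\frac12\sum_j\norm{Y^i-Y^j}^2\Big).
\end{equation}
If $x$ is $\varepsilon$-optimal, some robot $i$ has $w_i=1$, so $q_{b_i}(Y^i)\le\varepsilon$ and $\norm{Y^i-Y^j}^2\le2\varepsilon$ for all $j$. Compactness of $\St(d,r)^U$ now gives the following.
\begin{itemize}
\item[($*$)] For every $\eta>0$ there is $\varepsilon>0$ such that, in each $\varepsilon$-optimal output, all $Y^j$ are within $\eta$ of a single point of $\Zcal(b_i)$, for some $i$.
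\end{itemize}

\begin{lemma}\label{lem:template}
Let $1\le t<n$, and suppose that $\Ical(\Bcal)$ is solvable at rank $r$. For every $\eta>0$, there is a continuous map $Y:|\Bcal|\to(\R^{r\times d})^U$ that sends each chain $\sigma$ to within distance $\eta$ of $\Zcal(\min\sigma)$.
\end{lemma}

\begin{proof}
For a chain $\sigma$, let $C(\sigma)$ consist of the following lists of inputs for at least $n-t$ robots. Each listed robot $i<n$ has $b_i\in\sigma$. Robot $n$ may be listed only if $\sigma$ has an element of level $t$, and then $b_n$ is that element.

Every such list extends to an instance in which all $b_i\ge\min\sigma$. To see this, give $\min\sigma$ to the unlisted robots $i<n$. If robot $n$ is unlisted, give it an element of level $t$ that is at least $\max\sigma$. Thus $C(\sigma)\subseteq\Vcal$, and $C(\sigma)$ grows with $\sigma$.

If $\sigma$ reaches level $t$, then $\dim\sigma\le t$, and $|C(\sigma)|$ is $(t-1)$-connected by (F2). Otherwise $\dim\sigma\le t-1$, and (F2), with $n-1$ factors and $s=t-1$, shows that $|C(\sigma)|$ is $(t-2)$-connected. By (F1), some continuous map $\phi:|\Bcal|\to|\Vcal|$ sends each $\sigma$ into $|C(\sigma)|$.

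Take $\varepsilon$ from ($*$), and apply Lemma~\ref{lem:interp} to an algorithm with this accuracy. Let $Y(\xi)$ be the rotation part of $\sum_iz_i(\phi(\xi))$. For $\xi$ in $\sigma$, this is a convex combination of outputs from one finite execution on a view in $C(\sigma)$. Extend the view as above, and continue the execution until all robots output. By ($*$) and (i), all outputs are within $\eta$ of one point of $\Zcal(\min\sigma)$. So is their convex combination.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
\begin{proof}
Sufficiency and the number of exchanges follow from Lemmas~\ref{lem:avg} and~\ref{lem:stack}, since $\delta_m\le e^{-m/(t+1)}$. The necessity of $n>2t$ is shown at the end of the proof of Theorem~\ref{thm:low}, which does not use the present theorem. It remains to build an unsolvable class when $r<d(t+1)$.

\emph{The measurements.} Let $\Gamma\subset\SO(d)$ be the group of signed permutation matrices with determinant one. It has three properties that we need. Its elements sum to zero. A symmetric matrix that commutes with $\Gamma$ is a multiple of the identity. The span of $\Gamma$ contains all skew-symmetric matrices, as one sees by taking $g-g^\top$ for quarter turns $g$.

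Let $U=\Gamma^{t+1}$, with elements $u=(u_0,\dots,u_t)$. Let $\Bcal$ consist of the nonempty sets $A\subseteq\{0,\dots,t\}$, ordered by reverse inclusion, with level $t+1-|A|$. Define
\[
W_c(Y)\triangleq\frac1{|U|}\sum_{u\in U}Y_uu_c^\top,\qquad q_A(Y)\triangleq\sum_{u\in U}\Big\|Y_u-\sum_{c\in A}W_c(Y)u_c\Big\|^2 .
\]

We check that $q_A$ is a PGO cost up to a constant. It is a real linear combination of terms $\langle Y_ug,Y_v\rangle$ with $g\in\Gamma$. Such a term equals $\tr g$ if $u=v$, and it equals $d-\frac12\norm{Y_v-Y_ug}^2$ in general. Furthermore, $\sum_{g\in\Gamma}\norm{Y_v-Y_ug}^2=2d|\Gamma|$. Adding a large multiple of this constant for each pair $u\ne v$ makes all coefficients positive. We obtain measurements with positive precisions on a connected graph, and none of the constants depends on $r$.

The mean of $u_{c'}u_c^\top$ over $U$ is zero for $c\ne c'$. Hence $q_A(Y)=0$ exactly when $Y_u=\sum_cW_cu_c$ for all $u$ and $W_c=0$ for $c\notin A$. This gives (i). For (ii), take $Y_u=u_c$ with $c\in A$.

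Robot $n$ holds a singleton $\{c\}$. At any rank, the minimizers of $f$ therefore have equal translations, and rotations $Y_u=Qu_c$ for all robots, with one $Q\in\St(d,r)$. So the MLE is unique up to a rigid motion, and every relaxation has the same optimal value.

\emph{The zero sets.} Let $Y\in\Zcal(A)$, and put $\Lambda_{cc'}\triangleq W_c^\top W_{c'}$. The Stiefel constraints read
\begin{equation}\label{eq:gram}
I_d=\sum_{c,c'}u_c^\top\Lambda_{cc'}u_{c'}\qquad\text{for all }u\in U .
\end{equation}
Average~\eqref{eq:gram} over all coordinates except $u_c$. The result shows that $u_c^\top\Lambda_{cc}u_c$ does not depend on $u_c$, so $\Lambda_{cc}=\lambda_cI_d$. Averaging over all coordinates gives $\sum_c\lambda_c=1$.

Next, let $c\ne c'$, set $u_c=I_d$ and $u_{c'}=g$, and average over the other coordinates. We find that $\Lambda_{cc'}g$ is skew-symmetric for all $g\in\Gamma$, and hence for all $g$ in the span of $\Gamma$. Taking $g=I_d$ shows that $\Lambda_{cc'}$ is skew-symmetric. We may then take $g=\Lambda_{cc'}^\top$, which gives $\Lambda_{cc'}=0$.

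The nonzero $W_c$ thus span mutually orthogonal $d$-planes in $\R^r$. Since $r<d(t+1)$, some $W_c$ is zero. Since $\sum_c\norm{W_c}^2=d$, some $W_c$ has norm at least $3\eta$, where $\eta\triangleq\frac13\sqrt{d/(t+1)}$.

\emph{The contradiction.} Suppose that $\Ical(\Bcal)$ is solvable, and apply Lemma~\ref{lem:template} with this $\eta$. The complex $|\Bcal|$ is the barycentric subdivision of the standard $t$-simplex. A point $\xi$ with support $A$ lies in a chain with minimum $A$, so $Y(\xi)$ is within $\eta$ of $\Zcal(A)$. Define
\[
\beta_c(\xi)\triangleq\max\{\norm{W_c(Y(\xi))}-\eta,\,0\}.
\]
Each $W_c$ is $1$-Lipschitz. Hence some $\beta_c(\xi)$ is positive, some $\beta_c(\xi)$ is zero, and $\beta_c(\xi)=0$ for $c\notin A$. The normalized vector $\beta/\sum_c\beta_c$ is a continuous map from the simplex to its boundary that sends every proper face into itself. On the boundary, it is homotopic to the identity along straight segments. The identity of the $(t-1)$-sphere would then be null-homotopic, which is false.
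\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}
\begin{proof}
Sufficiency follows from Lemmas~\ref{lem:avg} and~\ref{lem:compress}.

\emph{The measurements.} Let $U=\{0,\dots,t\}$, and let $K$ be the join of $t+1$ copies of $H$. Its faces are the tuples $a=(a_k)_{k\in A}$ with $\emptyset\ne A\subseteq U$ and $a_k\in H$. It is $(t-1)$-connected, and $H$ acts on it freely by left multiplication~\cite{milnor}. Let $\Bcal$ be the poset of orbits of faces, with level $|A|-1$. To the orbit of $a$, assign the measurements $a_k^\top a_l$ for $k<l$ in $A$, with unit precision. These depend only on the orbit, and their cost is
\[
q_{[a]}(Y)=\sum_{k<l\text{ in }A}\norm{Y_la_l^\top-Y_ka_k^\top}^2 .
\]
Properties (i) and (ii) hold. Every instance in $\Ical(\Bcal)$ is noiseless, with ground truth given by a representative of $b_n$. Its pose graph is connected through robot $n$.

\emph{Necessity of $r\ge\rho(d,t)$.} Suppose that $\Ical(\Bcal)$ is solvable at rank $r$, and take $Y$ from Lemma~\ref{lem:template} with $\eta=1/2$. Mapping faces to their orbits defines, on the barycentric subdivision of $K$, a continuous $H$-invariant map $\pi:K\to|\Bcal|$. A point $\xi\in K$ has barycentric coordinates $\lambda_k$, and labels $a_k$ wherever $\lambda_k>0$. For such $k$, put
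\[
\Phi_k(\xi)\triangleq Y_k(\pi(\xi))\,a_k^\top .
\]
This map is continuous on $\{\lambda_k>0\}$ and satisfies $\Phi_k(h\xi)=\Phi_k(\xi)h^\top$.

Let $A(\xi)$ be the set of indices at which $\lambda_k$ is largest. In the barycentric subdivision, $\xi$ lies in a chain whose smallest face is $(a_k)_{k\in A(\xi)}$. Hence all $\Phi_k(\xi)$ with $k\in A(\xi)$ are within $1/2$ of a single point of $\St(d,r)$. Every convex combination of them has full column rank.

For $0<\zeta<1/(t+1)$, define
\[
\beta_k\triangleq\max\{\lambda_k-\max_l\lambda_l+\zeta,\,0\},\qquad\Phi^\zeta\triangleq\frac{\sum_k\beta_k\Phi_k}{\sum_k\beta_k}.
\]
The function $\beta_k$ vanishes near $\{\lambda_k=0\}$, so $\Phi^\zeta$ is continuous and equivariant. We claim that it has full column rank everywhere when $\zeta$ is small. Otherwise, there are $\zeta_j\to0$ and $\xi_j\to\xi$ with $\Phi^{\zeta_j}(\xi_j)$ rank deficient. For large $j$, only indices in $A(\xi)$ have $\beta_k>0$. A subsequence of these matrices thus converges to a convex combination of the $\Phi_k(\xi)$ with $k\in A(\xi)$. This limit has full column rank, a contradiction. Lemma~\ref{lem:equiv} now gives $r\ge\rho(d,t)$.

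\emph{Necessity of $n>2t$.} Let $n\le2t$, and suppose that the same class is solvable at some rank $r$. Choose disjoint sets $S$ and $S'$ of $n-t$ robots, with robot $n$ in $S'$. Choose distinct $b,b'\in\Bcal$ of level $t$. The compact sets $\Zcal(b)$ and $\Zcal(b')$ are disjoint, because a point of $\Zcal([a])$ determines $a_k^\top a_l=Y_k^\top Y_l$. Let their distance exceed $6\eta>0$, and take $\varepsilon$ from ($*$).

Give the robots in $S$ no private measurements, which corresponds to level zero, and run them alone until they output. Separately, give $b$ to all robots in $S'$, and run them alone until they output. The second run extends to the instance in which everybody holds $b$. By ($*$), the outputs of $S'$ are within $\eta$ of $\Zcal(b)$.

The two runs together also form an execution on the instance in which only $S'$ holds $b$ and everybody else has level zero. By ($*$), the outputs of $S$ are within $2\eta$ of those of $S'$, and hence within $3\eta$ of $\Zcal(b)$. The run of $S$ does not depend on $b$, so the same outputs are within $3\eta$ of $\Zcal(b')$. This contradicts the choice of $\eta$.
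\end{proof}

\subsection{Proof of Theorem~\ref{thm:chain}}
\begin{proof}
Robot $i$ has poses $(i,j)$ for $j\ne i$, joined by odometry in a fixed order. A loop closure joins $(i,j)$ and $(j,i)$. For each assignment of elements $a_{ij}=a_{ji}\in H$ to the pairs of robots, take the noiseless instance with unit precisions in which $(i,j)$ has rotation $a_{ij}$ and zero translation. Suppose that this class is solvable at rank $r$.

\emph{Structure of the outputs.} Consider an $\varepsilon$-optimal output, and let $S$ be a set of $n-t$ robots of weight one. Since $f_w^\star=0$, every edge known to $S$ has $f_e\le2\varepsilon$. These edges form a connected graph on the poses $(i,j)$ with $i\in S$ or $j\in S$. For small $\varepsilon$, the matrices $Y_{(i,j)}a_{ij}^\top$ at all these poses are therefore within $1/n$ of a single $Q\in\St(d,r)$. Every robot has at least $n-t$ such poses and at most $t-1$ others. Hence, for every robot $i$ and every unit vector $y\in\R^d$,
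\begin{equation}\label{eq:majority}
(Qy)^\top\sum_{j\ne i}Y_{(i,j)}a_{ij}^\top y\ \ge\ (n-t)\Big(1-\frac1n\Big)-(t-1)\ >\ n-2t\ >\ 0 .
\end{equation}
Apply Lemma~\ref{lem:interp} to an algorithm with this accuracy.

\emph{The equivariant map.} Put $s=\lfloor t/2\rfloor$. Let $K$ be the complex of the poset of partial assignments that omit at most $s$ pairs. It is $(s-1)$-connected by (F2), and $H$ acts on it freely. A partial assignment determines the inputs of the robots that belong to no omitted pair. There are at least $n-2s\ge n-t$ such robots. This defines an order-preserving, $H$-invariant map to $\Vcal$, and thus a continuous map $\pi:K\to|\Vcal|$.

For $\xi$ in a chain with largest element $a$, define
\[
\Phi(\xi)\triangleq\sum_i\sum_{j\ne i}Z_{(i,j)}(\pi(\xi))\,a_{ij}^\top,
\]
where $Z_{(i,j)}$ is the rotation block of $z_i$ at pose $(i,j)$. The map $z_i$ vanishes at $\pi(\xi)$ unless $a$ assigns all pairs that contain $i$. The formula is therefore well defined and agrees on common faces. So $\Phi$ is continuous, and $\Phi(h\xi)=\Phi(\xi)h^\top$.

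Complete $a$ to a full assignment, and continue the execution from Lemma~\ref{lem:interp} until all robots output. Then $\Phi(\xi)$ is a convex combination of the matrices $\sum_{j\ne i}Y_{(i,j)}a_{ij}^\top$, all of which satisfy~\eqref{eq:majority} with the same $Q$. Hence $\Phi(\xi)$ has full column rank. Lemma~\ref{lem:equiv} gives $r\ge\rho(d,s)$.
\end{proof}

\end{document}
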